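# When are the two firing-rate formalisms the same dynamical system?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Firing-rate networks are written in two ways, with the nonlinearity acting either after or before the connectivity matrix, and the two forms are commonly treated as interchangeable. They are conjugate when the matrix is invertible. For low-rank connectivity, their restrictions to their neural manifolds are known to be conjugate. Here we ask whether the complete systems are, and show that the answer depends on the rank.

We first give a weighted transversality condition on the latent dynamics under which the two formalisms are globally conjugate. It does not require normal hyperbolicity. It holds for every network of rank one, and in rank two it can be attained by an arbitrarily weak enlargement of the network. Nevertheless, there are rank-two networks in which every trajectory of one formalism converges to an equilibrium, while an open set of trajectories of the other alternates forever between two saddles. These networks also show that the threshold in our condition, the leak rate, is sharp. From rank three on, the failure is robust: on an open set of networks the two formalisms are not topologically equivalent, even if time may be reparametrized.

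**Keywords:** firing-rate models, low-rank networks, neural manifolds, topological conjugacy, shadowing

## 1. Introduction

A recurrent network can be described through its rates (the u-model) or through its voltages (the v-model). Much of the theory of low-rank networks uses voltages (Beiran et al., 2021; Mastrogiuseppe & Ostojic, 2018), and it is natural to expect its conclusions to hold for rates too.

Two results support this expectation. Miller and Fumarola (2012) related the formalisms by an affine map combined with a filtering of the input. With constant input and invertible connectivity, this is a change of coordinates. With singular connectivity, a general voltage trajectory is reproduced only by feeding the rate model an extra transient input, which depends on that trajectory.

Gort (2024) then studied the singular case with the same constant input in both models. Each has a globally attracting invariant manifold whose dimension is the rank, and proposition 1.1 of that work shows that the flows on these manifolds are topologically conjugate.

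This leaves out every trajectory that starts off the manifolds, which is almost every trajectory. We therefore ask: **are the two models equivalent on the whole state space?** To our knowledge, this question has not been considered.

Exponential attraction does not settle it. Classical reduction theorems require a manifold to attract faster than the flow contracts along it (Fenichel, 1974; Pugh & Shub, 1970). A neural manifold attracts at the leak rate, and recurrent inhibition easily produces faster contraction within it. Beyond that setting, asymptotic phases have been obtained for manifolds carrying hyperbolic dynamics (Luchko & Parasyuk, 2018), and weighted shadowing is available under spectral gap conditions (Pilyugin, 1999). In the opposite direction, Thieme (1992) showed that a vanishing perturbation can change the limiting behavior of a differential equation (see also Mischaikow et al., 1995).

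We prove a conjugacy theorem that requires neither hyperbolicity nor a spectral gap over the attractor. We then show that two is the smallest rank at which the formalisms can differ, and that in every rank from three on they can differ robustly.

## 2. Results

We consider the following systems on $\mathbb R^N$:

$$u'=-u+F(Wu+I), \tag{1.1}$$

$$v'=-v+WF(v)+I. \tag{1.2}$$

Here $F(v)_i=\sigma(v_i-\theta_i)$. The sigmoid $\sigma$ is fixed and smooth, has limits $0$ and $1$, satisfies $\sigma'>0$, and has bounded first and second derivatives. The logistic function is an example. The input is constant. After translating $v$ it can be absorbed into the thresholds of both models, so we take $I=0$.

Two flows are *topologically equivalent* if a homeomorphism carries the trajectories of one onto those of the other, up to continuous increasing changes of time. They are *conjugate* if no change of time is needed.

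Let $\operatorname{rank}W=n$, with $1\le n<N$. Write $W=BA$, where $B\in\mathbb R^{N\times n}$ and $A\in\mathbb R^{n\times N}$. The *latent system* is

$$x'=G(x):=-x+AF(Bx).$$

Its flow is denoted by $\phi_t$. Its global attractor $\mathcal A$ is the compact set formed by the solutions bounded on all of $\mathbb R$. Another factorization of $W$ only changes $x$ linearly.

The neural manifold of the v-model is $\mathcal N=\operatorname{im}B$. That of the u-model is a continuous graph $\mathcal M$, recalled in lemma 5.1.1. The map $u\mapsto Wu$ conjugates the flows on $\mathcal M$ and $\mathcal N$.

Off the manifolds, the models are built differently. In the u-model, $x=Au$ always solves the latent system. In the v-model, writing $v=Bx+w$ with $w\in E:=\mathcal N^\perp$ gives

$$x'=-x+AF(Bx+w),\qquad w'=-w. \tag{1.3}$$

The question is whether a continuous change of coordinates can remove the influence of $w$ on $x$.

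### 2.1 Conditions ensuring the conjugacy of the complete models

Along a latent solution $x(t)$, the sensitivity to small perturbations is governed by the adjoint equation

$$\psi'=-DG(x(t))^{T}\psi .$$

For $\gamma>0$, we consider the following condition.

**Condition $(T_\gamma)$:** Along no solution in $\mathcal A$ does the adjoint equation have a nonzero solution with $\sup_{t\in\mathbb R}e^{-\gamma t}\|\psi(t)\|<\infty$.

Informally, this excludes a direction in which the latent system forgets its past faster than $\gamma$, but fails to damp later perturbations that fast. It is a weighted analogue of the adjoint characterization of structural stability given by Mañé (1977).

**Theorem 1.1:** Suppose that $(T_\gamma)$ holds for some $0<\gamma<1$. Then the u-model and the v-model are conjugate on $\mathbb R^N$. The conjugacy can be chosen to agree with $u\mapsto Wu$ on $\mathcal M$.

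The proof switches on the term $w$ gradually, and transports entire trajectories by a differential equation in a weighted Hilbert space. The hypothesis covers several large classes of networks.

**Proposition 1.1:** The two models are conjugate on $\mathbb R^N$ in each of the following cases.

(a) $W$ has rank one.

(b) For some $\gamma'<1$, one has $\|D\phi_{-t}(x)\|\le Ce^{\gamma' t}$ for all $x\in\mathcal A$ and $t\ge0$. This holds whenever $W$ is symmetric and positive semidefinite.

(c) The latent flow satisfies Axiom A and strong transversality, for example if it is Morse–Smale.

Case (a) requires no genericity assumption. Case (b) is the classical normally hyperbolic regime. In case (c) the latent contraction may be arbitrarily fast. The conclusion there also preserves time, which structural stability (Robinson, 1974) does not provide.

In rank two, conjugacy can always be obtained by a small change of the network. Given a compact $K\subset\mathbb R^n$ and $\eta>0$, a *$(K,\eta)$-enlargement* is obtained by appending neurons so that $G$ changes by less than $\eta$ in $C^1(K)$. Each new neuron adds a column to $A$, a row to $B$ and a threshold, so the rank is unchanged.

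**Proposition 1.2:** For every $K$ and $\eta$, every network of rank two has a $(K,\eta)$-enlargement whose two models are conjugate.

### 2.2 Convergence in one formalism and perpetual switching in the other

The enlargement in proposition 1.2 cannot be omitted.

**Theorem 2.1:** For every $\gamma>1$, there is a network of rank two with the following properties.

(a) Every trajectory of its u-model converges to an equilibrium.

(b) Its v-model has a nonempty open set of initial conditions in $\mathbb R^N$ whose trajectories do not converge. They accumulate on two distinct saddles, which they visit alternately forever.

(c) Condition $(T_\gamma)$ holds.

Parts (a) and (b) rule out topological equivalence. Part (c) shows that the number $1$ in theorem 1.1 cannot be replaced by any larger number.

The latent system in this example has a cycle of two saddles. Its nearby trajectories always arrive on the wrong side of one of the saddles and fall into a sink. The term $w$ in (1.3) pushes them back to the other side. Although $w$ tends to zero, the distance it has to correct shrinks faster.

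The idea of sustaining motion along a cycle of equilibria by a vanishing perturbation goes back to Thieme (1992). Here it is put in a form stable enough to be realized exactly by a finite network.

### 2.3 Robust inequivalence from rank three on

The previous example requires two parameters to be tuned. One more latent dimension removes this need.

We say that a segment $v:[0,T]\to\mathbb R^N$ of a v-trajectory is *$r$-tracked* if there are a trajectory $u$ of the u-model and a continuous increasing function $\tau$ such that

$$\|v(t)-Wu(\tau(t))\|<r\qquad(0\le t\le T).$$

Since $Wu=Bx$ for a latent solution $x$, this is the same as being followed by a trajectory on $\mathcal N$.

**Theorem 3.1:** Let $n\ge3$. For every sufficiently large $N$, the networks with $N$ neurons and rank $n$ contain a nonempty open set in which every network has the following properties.

(a) For some $r>0$, there are segments of v-trajectories that lie arbitrarily close to $\mathcal N$ throughout and are not $r$-tracked.

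(b) The u-model and the v-model are not topologically equivalent.

(c) For some $K$ and $\eta$, every $(K,\eta)$-enlargement also satisfies (a) and (b).

Openness refers to the thresholds and to $W$ among matrices of rank $n$. Part (b) excludes all homeomorphisms, including those that do not match the two neural manifolds. Part (c) shows that proposition 1.2 fails in every rank above two.

The construction sends the unstable separatrix of a strongly contracting saddle into the basin of a hyperbolic attractor. The use of a stable foliation to make a failure of transversality persistent is due to Smale (1966).

## 3. Discussion

The results can be summarized as follows.

| Rank of $W$ | Relation between the complete models |
|---|---|
| $1$ | Always conjugate |
| $2$ | Conjugate after an arbitrarily weak enlargement, but not always equivalent |
| $n\ge3$, with $N$ large | Inequivalent on an open set, and still so after weak enlargements |
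| $N$ | Always conjugate (Miller & Fumarola, 2012) |

The difference would escape the usual analysis of a network through its fixed points and their linearizations (Sussillo & Barak, 2013). The two models have conjugate global attractors. At corresponding equilibria their Jacobians are similar, because $DF\,W$ and $W\,DF$ are.

What separates them is how they treat a displacement from the manifold. In the u-model, a displacement in $\ker W$ has no effect on the latent variables. In the v-model, a displacement from $\mathcal N$ acts as an input that decays at the leak rate. When the latent dynamics erase their own past faster than that, this remnant can decide what happens next.

Several limitations remain. We have not shown that $(T_\gamma)$ is necessary. Proposition 1.2 adds neurons, and we do not know whether conjugacy is generic in rank two at fixed $N$. The examples come from an approximation argument, so their size is not estimated. Finally, theorem 3.1 concerns specially chosen finite segments, and does not assert that typical trajectories have different long-run statistics.

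## 5. Methods

The letter $C$ denotes constants that may change from line to line. For the stable manifold theorem and for cone fields near hyperbolic sets, we refer to Katok and Hasselblatt (1995).

### 5.1. Proof of theorem 1.1 and proposition 1.1

The first lemma restates the construction in theorem 1.1 of Gort (2024).

**Lemma 5.1.1:** The u-model is conjugate to the product system $x'=G(x)$, $z'=-z$ on $\mathbb R^n\times\mathbb R^{N-n}$. The conjugacy has first component $Au$ and sends $\mathcal M$ onto $\{z=0\}$.

**Proof:** Let $Q$ be the orthogonal projection onto $\ker A$, and put

$$f(x)=\int_0^\infty e^{-s}QF(B\phi_{-s}x)\,ds .$$

This function is bounded and continuous. If $u(t)$ is a trajectory and $x=Au$, then $Qu(t)$ and $f(x(t))$ both solve $\zeta'=-\zeta+QF(Bx(t))$. Hence the homeomorphism $u\mapsto(Au,\,Qu-f(Au))$ is the required conjugacy. The set $\{z=0\}$ is the only invariant graph of a bounded function over $x$, so it is $\mathcal M$. ■

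We identify $\mathbb R^{N-n}$ with $E$, and modify both systems far from the attractor. Fix $R>\sup\|AF\|$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|x\|\le R$ and is positive exactly for $\|x\|<2R$. Put

$$g(x,w)=\chi(x)\big(-x+AF(Bx+w)\big).$$

Its derivatives up to order two are bounded. Define two flows on $\mathbb R^n\times E$:

$$\Phi^0:\quad x'=g(x,0),\ w'=-w;\qquad\qquad \Phi^1:\quad x'=g(x,w),\ w'=-w .$$

Let $\Phi$ be the flow of (1.3). The set $\{\|x\|<R\}$ is positively invariant for $\Phi$ and $\Phi^1$, and the two flows agree there. It absorbs every $\Phi$-orbit, and every $\Phi^1$-orbit in $\mathcal O=\{\|x\|<2R\}$. Thus $p\mapsto\Phi^1_{-t}\Phi_t(p)$ is independent of $t$ for $t$ large, and conjugates $\Phi$ to $\Phi^1|_{\mathcal O}$.

In the same way, the product system is conjugate to $\Phi^0|_{\mathcal O}$. These two conjugacies agree on $\{w=0\}$. It therefore suffices to conjugate $\Phi^0$ to $\Phi^1$ by a map that preserves $\mathcal O$ and fixes $\{w=0\}$ pointwise.

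**Lemma 5.1.2:** If $(T_\gamma)$ holds, its conclusion holds along every complete solution of $x'=g(x,0)$, for the adjoint equation of that system.

**Proof:** A solution that stays in $\|x\|\le R$ lies in $\mathcal A$, and its adjoint equation is unchanged. Any other solution is either constant with $\|x\|\ge2R$, or approaches the sphere $\|x\|=2R$ as $t\to-\infty$. In both cases $D_xg(x(t),0)\to0$ as $t\to-\infty$. A nonzero adjoint solution then satisfies $\|\psi(t)\|\ge ce^{\gamma t/2}$ for $t\le0$, with $c>0$. Hence $e^{-\gamma t}\psi$ is unbounded. ■

We use the following Hilbert spaces of functions $[0,\infty)\to\mathbb R^n$:

$$X=\{\xi:e^{\gamma t}\xi\in H^1\},\qquad Y=\{f:e^{\gamma t}f\in L^2\}.$$

Note that $\|\xi(t)\|\le e^{-\gamma t}\|\xi\|_X$. A star denotes the Hilbert space adjoint.

**Lemma 5.1.3:** Assume $(T_\gamma)$. There are $\delta,C_0>0$ with the following property. If $\|w\|\le\delta$ and $y$ solves $y'=g(y,e^{-t}w)$ on $[0,\infty)$, then the operator

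$$L:X\to Y,\qquad L\xi=\xi'-D_xg(y,e^{-t}w)\,\xi,$$

is such that $LL^*$ is invertible and $\|(LL^*)^{-1}\|\le C_0$.

**Proof:** Extend $y$ to $\mathbb R$ as a solution of $y'=g(y,e^{-|t|}w)$. Put $J=D_xg(y,e^{-|t|}w)$ and $\mathcal Kp=p'+(J^T+\gamma)p$. We claim that there are $\delta$ and $C_1$ such that

$$\|p\|_\infty\le C_1\sup_\tau\|\mathcal Kp\|_{L^2(\tau,\tau+1)} \tag{5.1}$$

for all such $w$ and $y$, and all compactly supported Lipschitz functions $p$.

Otherwise, there are $w_k\to0$, solutions $y_k$, and functions $p_k$ with $\|p_k\|_\infty=1$, for which the supremum on the right tends to zero. Translate time so that $\|p_k(0)\|=1$. We may assume $\|y_k(0)\|\le2R$, since all solutions with $\|y\|\ge 2R$ are constant and have $J=0$.

Along a subsequence, $y_k(0)$ and $p_k(0)$ converge. By Gronwall's inequality, $y_k$ converges locally uniformly to a solution $x$ of $x'=g(x,0)$. Likewise, $p_k$ converges locally uniformly to a nonzero bounded solution of

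$$p'=-\big(D_xg(x,0)^T+\gamma\big)p .$$

Then $\psi=e^{\gamma t}p$ contradicts lemma 5.1.2. This proves (5.1).

Apply (5.1) to $\rho_\tau p$, where $\rho_\tau(t)=e^{-|t-\tau|/(2C_1)}$. The term containing $\rho_\tau'$ contributes at most $\frac12\|\rho_\tau p\|_\infty$ to the right side. Therefore $\|p(\tau)\|\le2C_1\|\rho_\tau\mathcal Kp\|_{L^2}$. Squaring and integrating over $\tau$ gives

$$\|p\|_{L^2}^2\le8C_1^3\,\|\mathcal Kp\|_{L^2}^2 .$$

Given $f\in Y$, consider the functional $\mathcal Kp\mapsto-\langle e^{\gamma t}f,p\rangle_{L^2}$, for $p\in C_c^\infty(0,\infty)$. By the last inequality it is well defined and has norm at most $C\|f\|_Y$. The Riesz theorem represents it by some $\zeta\in L^2(0,\infty)$ with the same bound.

This means that $\zeta'-(J+\gamma)\zeta=e^{\gamma t}f$ weakly. Hence $\xi=e^{-\gamma t}\zeta$ satisfies $L\xi=f$ and $\|\xi\|_X\le C\|f\|_Y$. Finally,

$$\|f\|_Y^2=\langle\xi,L^*f\rangle_X\le C\|f\|_Y\|L^*f\|_X,$$

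so $LL^*\ge C^{-2}$. ■

**Proof of theorem 1.1:** We apply the deformation method of Moser (1965) in a space of trajectories.

*Step 1: transporting trajectories.* Fix $w$ with $\|w\|=\delta$. For $s\in[0,1]$, call a solution of $y'=g(y,se^{-t}w)$ on $[0,\infty)$ an *$s$-trajectory*. For any continuous path $y$, put

$$L_{s,y}\xi=\xi'-D_xg(y,se^{-t}w)\xi,\qquad q_{s,y}=e^{-t}D_wg(y,se^{-t}w)\,w .$$

Since $\gamma<1$, the functions $q_{s,y}$ are uniformly bounded in $Y$. Wherever the inverse exists, define

$$V(s,y)=L_{s,y}^*\big(L_{s,y}L_{s,y}^*\big)^{-1}q_{s,y}\in X .$$

Let $\bar y$ be an $s_0$-trajectory, and work in the affine space $\bar y+X$. Because $g$ has bounded second derivatives, $L_{s,y}$ and $q_{s,y}$ are Lipschitz functions of $(s,y)$ there. So $V$ is locally Lipschitz on an open domain. By lemma 5.1.3, this domain contains every pair $(s,y)$ in which $y$ is an $s$-trajectory, and $\|V\|_X\le C_2$ at all such pairs.

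The defect $\mathcal D(s,y)=y'-g(y,se^{-t}w)$ is a $C^1$ map into $Y$, with $\partial_y\mathcal D=L_{s,y}$ and $\partial_s\mathcal D=-q_{s,y}$. It is therefore constant along solutions of

$$\frac{dy_s}{ds}=V(s,y_s). \tag{5.2}$$

Thus the solution with $y_{s_0}=\bar y$ consists of $s$-trajectories, and has speed at most $C_2$. At an endpoint of its interval of existence it has a limit, which again has zero defect and so lies in the domain of $V$. The solution therefore exists on all of $[0,1]$.

Equation (5.2) can be solved uniquely in either direction, and $V$ does not depend on the choice of $\bar y$. We obtain a bijection $y_0\mapsto y_1$ from $0$-trajectories to $1$-trajectories, with

$$\|y_1(t)-y_0(t)\|\le C_2e^{-\gamma t}\qquad(t\ge0). \tag{5.3}$$

Taking initial values gives a bijection $H_w:\mathbb R^n\to\mathbb R^n$.

*Step 2: continuity of $(x,w)\mapsto H_w(x)$.* Let $(x_k,w_k)\to(x,w)$. Write the corresponding solutions of (5.2) as $y^k_s=y^k_0+\xi^k_s$ and $y_s=y_0+\xi_s$. Then $y_0^k\to y_0$ pointwise, although their difference need not belong to $X$.

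Fix $s$. Let $L_k,q_k,V_k$ and $L,q,V$ be the objects attached to $y_s^k$ and $y_s$. Put $S_k=(L_kL_k^*)^{-1}$ and $S=(LL^*)^{-1}$. All of these are uniformly bounded, and

$$V_k-V=L_k^*S_k(q_k-q)+L_k^*S_k\big[(L-L_k)L^*+L_k(L^*-L_k^*)\big]Sq+(L_k^*-L^*)Sq .$$

Insert the intermediate path $y_0^k+\xi_s$. This splits $L_k-L$ into two multiplication operators. The first has norm at most $C\|\xi_s^k-\xi_s\|_X$. The second has uniformly bounded coefficients that tend to zero pointwise. By dominated convergence, it tends to zero strongly, and so does its adjoint. The difference $q_k-q$ splits in the same way, with a second part that tends to zero in $Y$.

In the displayed identity, $L_k-L$ and its adjoint act only on vectors independent of $k$. Consequently

$$\|V_k-V\|_X\le C\|\xi_s^k-\xi_s\|_X+c_k(s),$$

where the functions $c_k$ are uniformly bounded and tend to zero for each $s$. Since $\xi_0^k=\xi_0=0$, Gronwall's inequality and dominated convergence give $\xi_1^k\to\xi_1$ in $X$. Hence $H_{w_k}(x_k)\to H_w(x)$.

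*Step 3: the conjugacy.* Every orbit with $w\ne0$ crosses $\{\|w\|=\delta\}$ exactly once. Define

$$h(x,0)=(x,0),\qquad h\big(\Phi^0_t(x,w)\big)=\Phi^1_t\big(H_w(x),w\big)\quad(\|w\|=\delta,\ t\in\mathbb R).$$

This is a bijection that intertwines the flows. By step 2 it is continuous where $w\neq0$. By (5.3),

$$\|h(x,w)-(x,w)\|\le C_2(\|w\|/\delta)^\gamma\qquad(\|w\|\le\delta),$$

so it is also continuous at $w=0$. By invariance of domain it is a homeomorphism.

Orbits in $\mathcal O$ eventually stay in $\|x\|<R$, while all others keep $\|x\|\ge2R$. Since $h$ pairs forward asymptotic orbits, it preserves $\mathcal O$. Undoing the cutoff and applying lemma 5.1.1 gives a conjugacy that sends $u\in\mathcal M$ to $BAu=Wu$. ■

**Proof of proposition 1.1:** If $\psi$ solves the adjoint equation and $\xi'=DG(x(t))\xi$, then $\psi\cdot\xi$ is constant. In each case we choose $\gamma\in(0,1)$ so that the bound $\|\psi(t)\|\le Ce^{\gamma t}$ on $\mathbb R$ forces $\psi=0$.

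(a) Zeros of $G$ with $G'\ne0$ are isolated, and hence countable. Choose $\gamma$ so that $G'\neq-\gamma$ at every zero. At an equilibrium, $e^{-\gamma t}\psi(t)=e^{-(G'+\gamma)t}\psi(0)$ is then unbounded unless $\psi=0$. Along any other solution in $\mathcal A$, take $\xi=G(x(t))$, which is bounded and nonzero. Letting $t\to-\infty$ gives $\psi\xi=0$, so $\psi=0$.

(b) Take $\gamma>\gamma'$. For every $\xi$, the product $\psi\cdot\xi$ tends to zero as $t\to-\infty$. Hence $\psi=0$.

If $W$ is symmetric and positive semidefinite, take $A=B^T$. Then $DG=-\mathrm{Id}+B^T\,DF\,B$ is symmetric, and on the compact set $\mathcal A$ its eigenvalues are at least $-\gamma'$ for some $\gamma'<1$. This gives the required bound.

(c) Let $\lambda>0$ be a contraction rate for the stable bundles of the hyperbolic nonwandering set, and take $\gamma<\min(1,\lambda)$. Every point of $\mathcal A$ lies on a weak unstable manifold and on a strong stable manifold. By strong transversality, their tangent spaces span $\mathbb R^n$.

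For $\xi$ tangent to the first, $\xi(t)$ is bounded as $t\to-\infty$. For $\xi$ tangent to the second, $\xi(t)=O(e^{-\lambda t})$ as $t\to+\infty$. In both cases $\psi\cdot\xi=0$, so $\psi=0$. ■

### 5.2. Proof of proposition 1.2 and theorem 2.1

We need $C^1$ approximation by sigmoids (Hornik et al., 1990), together with a global bound that prevents spurious dynamics far away. The Fourier argument below is in the spirit of Barron (1993).

**Lemma 5.2.1:** Let $f\in C_c^\infty(\mathbb R^d,\mathbb R^n)$. There is $M$ such that, for every compact $K$ and every $\eta>0$, some finite sum $\hat f(y)=\sum_j a_j\sigma(c_j\cdot y-\theta_j)$ satisfies

$$\|\hat f-f\|_{C^1(K)}<\eta,\qquad \sup_{\mathbb R^d}\|\hat f\|\le M .$$

**Proof:** It suffices to treat $n=1$. Riemann sums of the Fourier inversion integral approximate $f$ in $C^1(K)$ by finite sums $\sum_i\alpha_i\cos(k_i\cdot y+\beta_i)$, with $\sum_i|\alpha_i|$ bounded independently of $K$ and $\eta$. On the relevant bounded interval, the cosine agrees with some $\varphi\in C_c^\infty(\mathbb R)$ with $|\varphi|\le1$. Now

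$$\int\varphi'(\theta)\,\sigma(\lambda(s-\theta))\,d\theta=\int\varphi(\theta)\,\lambda\sigma'(\lambda(s-\theta))\,d\theta .$$

Since $\sigma'$ is a probability density, the right side tends to $\varphi$ in $C^1(\mathbb R)$ as $\lambda\to\infty$. For fixed $\lambda$, Riemann sums of the left side converge in $C^1(\mathbb R)$, because $\sigma'$ and $\sigma''$ are bounded. So each cosine can be replaced by a sum of sigmoids bounded by $2$ on all of $\mathbb R$. ■

**Proof of proposition 1.2:** Peixoto (1959) proved that Morse–Smale fields are $C^1$-open and dense among the vector fields on a closed disc that point inward on its boundary.

Choose $R>1+\sup\|AF\|$ so that the disc of radius $R$ contains $K$. Apply this theorem on a larger disc and use a cutoff. We obtain a smooth, compactly supported, arbitrarily $C^1$-small $f$ such that $G+f$ is Morse–Smale on the disc of radius $R$.

Approximate $f$ by lemma 5.2.1 on the disc of radius $R+M$. If the approximation is close enough, $G+\hat f$ is the latent field of a $(K,\eta)$-enlargement and is still Morse–Smale on the disc of radius $R$. Moreover, $x\cdot(G+\hat f)<0$ for $\|x\|\ge R$. This follows from $\|\hat f\|<1$ up to radius $R+M$, and from $\|\hat f\|\le M$ beyond it. Proposition 1.1(c) applies. ■

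Both counterexamples use *forced systems*, meaning systems of the form

$$x'=Z(x,\varepsilon),\qquad\varepsilon'=-\varepsilon,\qquad \varepsilon\in\mathbb R .$$

For any $w\in\mathbb R^N$, put

$$Z_w(x,\varepsilon)=-x+AF(Bx+\varepsilon w). \tag{5.4}$$

Then $Z_w(\cdot,0)=G$, and every solution of this forced system gives a solution $v=Bx+\varepsilon w$ of the v-model. Moreover, $x+Z_w$ is an arbitrary finite sum of sigmoids in the $n+1$ variables $(x,\varepsilon)$. By lemma 5.2.1, every smooth forced system can therefore be approximated in $C^1$, on compact sets, by systems of the form (5.4).

**Definition 5.2.1:** Let $n\geq2$ and $0<\nu\le1$, and use coordinates $(a,b)\in\mathbb R\times\mathbb R^{n-1}$. A *block* is the set $[-1,2]\times[-1,1]^{n-1}$, with the following forced system on a neighborhood of it:

$$a'=\nu a,\qquad b'=-\Lambda b-\varepsilon\beta(a,b)e_1,\qquad\varepsilon'=-\varepsilon .$$

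Here $\Lambda=\operatorname{diag}(1+2\nu,\,2+2\nu,\dots,2+2\nu)$. The function $\beta\ge0$ is smooth, is supported in the interior of the part of the block where $a>1$, and is positive somewhere on the $a$-axis. We write $U$ for the part of the block where $a\le1$.

Along the $a$-axis, the linearized passage from $a=1$ to $a=2$ is

$$\varepsilon_{\rm out}=2^{-1/\nu}\varepsilon_{\rm in},\qquad b_{\rm out}=2^{-\Lambda/\nu}b_{\rm in}-k\,\varepsilon_{\rm out}e_1. \tag{5.5}$$

Any *gain* $k>0$ can be obtained by scaling $\beta$.

Consider a forced system that is $C^1$-close to this one on a neighborhood of the block times $[-1,1]$. It has a saddle near the origin. Its local stable manifold is a graph $a=\mathfrak s(b,\varepsilon)$. Its local unstable manifold is a graph $b=\mathfrak u(a)$, $\varepsilon=0$, over $-1\le a\le2$. The functions $\mathfrak s$ and $\mathfrak u$ vanish for the block itself, and depend continuously on the system in the $C^1$ topology. Put

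$$\tilde a=a-\mathfrak s(b,\varepsilon),\qquad\tilde b=b-\mathfrak u(a).$$

**Lemma 5.2.2:** Fix a block and $\kappa>0$. There is $\delta>0$ such that, in every sufficiently $C^1$-close forced system, trajectories starting in $U$ with $0\le\varepsilon\le1$ behave as follows.

(i) If initially $\tilde a\le0$, the trajectory stays in $U\cap\{a\le\frac12\}$ until it leaves through $a=-1$, if it ever does. If initially $\tilde a>0$, it stays in the block, with $a\ge-\frac12$, until it exits through $a=2$.

(ii) If initially $0<\tilde a\le\varepsilon\le\delta$, then its exit values satisfy $\|\tilde b+k\varepsilon e_1\|\le\varepsilon$.

(iii) Suppose that $\varepsilon=0$ and that initially $0<\tilde a\le\delta$ and $\|b-e_1/2\|\le\delta$. Then the exit value of $\tilde b$ is nonzero and makes an angle at most $\kappa$ with $e_1$. It tends to zero with the initial value of $\tilde a$.

**Proof:** Fix a small $\eta\le\nu/5$, and write $Z=(Z^a,Z^b)$. We have $\tilde a'=Z^a-D\mathfrak s\cdot(Z^b,-\varepsilon)$. For fixed $(b,\varepsilon)$, this expression vanishes at $a=\mathfrak s(b,\varepsilon)$, and its derivative in $a$ is close to $\nu$.

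Similarly, $\tilde b'=Z^b-\mathfrak u'(a)Z^a$. For fixed $a\le1$, this vanishes at $(b,\varepsilon)=(\mathfrak u(a),0)$, and its derivative in $(b,\varepsilon)$ is close to $(-\Lambda,0)$. For close enough systems we therefore have, in $U$,

$$|\tilde a'-\nu\tilde a|\le\eta|\tilde a|,\qquad\|\tilde b'+\Lambda\tilde b\|\le\eta(\|\tilde b\|+\varepsilon). \tag{5.6}$$

The field points inward on the faces $b_i=\pm1$, and $a'>0$ for $a\ge\frac12$. Together with the first inequality, this gives (i).

Let the initial values be $\varepsilon_0$ and $\tilde a_0\in(0,\frac12]$, and let $T$ be the time at which $a=1$. By (5.6), $\frac12\le\tilde a_0e^{(\nu+\eta)T}$ and

$$\|\tilde b(T)\|\le Ce^{-(1+2\nu-\eta)T}+\frac{\eta}{2\nu-\eta}\,\varepsilon_0e^{-T}.$$

Since $(2\nu-\eta)/(\nu+\eta)\ge\frac32$, it follows that

$$\|\tilde b(T)\|\le\Big(C\tilde a_0^{3/2}+\frac\eta\nu\,\varepsilon_0\Big)e^{-T}. \tag{5.7}$$

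In case (ii), the right side is at most $(C\delta^{1/2}+\eta/\nu)\,\varepsilon(T)$.

In the coordinates $(\tilde b,\varepsilon)$, the passage map from $a=1$ to $a=2$ fixes the origin. On a small ball, and for close enough systems, its derivative is arbitrarily close to (5.5). Taking $\eta$ and $\delta$ small gives (ii).

For (iii), write $\tilde b=(\tilde b_1,\tilde b_\perp)$. At nonzero points where $\|\tilde b_\perp\|=5\eta\tilde b_1$, we have $\|\tilde b\|\le2\tilde b_1$, and (5.6) gives

$$\big(\|\tilde b_\perp\|-5\eta\tilde b_1\big)'\le-5\eta\tilde b_1+\eta(1+5\eta)\|\tilde b\|<0 .$$

So the cone $\|\tilde b_\perp\|\le5\eta\tilde b_1$ is preserved in $U$. The trajectory starts in this cone if $\delta$ and $\mathfrak u$ are small compared with $\eta$. Also $\tilde b$ never vanishes, because the unstable manifold is invariant. Now (5.7) with $\varepsilon_0=0$, and the same description of the passage map, give (iii). ■

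**Proof of theorem 2.1:** Take $n=2$, gain $k=2$ and $\nu=\min\{1,(\gamma-1)/3\}$.

*Step 1: a model field.* Extend the unforced block to the *box* $[-3,2]\times[-1,1]$, with the field

$$a'=\alpha(a),\qquad b'=-(1+2\nu)b .$$

Here $\alpha$ is smooth and equals $\nu a$ for $a\ge-\frac32$. Its only other zero is $-2$, where $\alpha'(-2)=-\nu$. The box contains a saddle and a sink. The field points outward on the side $a=2$ and inward on the other three sides.

Take two boxes. Identify each point $(2,b)$ of either box with the point $(-b/4,1)$ of the other, using flow-box charts so that the field is smooth across the seams. The two identifications are given by the same formula, so their effects on orientation cancel. The resulting surface is an annulus with corners, and the field points strictly inward along its boundary.

Thicken it slightly along the backward flow to a smooth annulus, and identify this with $\{1\le\|x\|\le2\}$. By a partition of unity, extend the field to a smooth field $G_0$ on $\mathbb R^2$ such that:

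- $x\cdot G_0>0$ for $0<\|x\|\le1$, and $G_0=x$ near the origin;
- $x\cdot G_0<0$ for $\|x\|\ge2$, and $G_0=-x$ for $\|x\|\ge3$.

Let $P_i$ be the field $(0,-\beta)$ in box $i$, extended by zero. Consider the forced systems

$$Z_\mu=G_0+(\mu_1+\varepsilon)P_1+(\mu_2+\varepsilon)P_2,\qquad\mu\in[-\mu_0,\mu_0]^2 .$$

For $\mu=0$, each box contains a block. Steps 3 and 4 use a fixed $C^1$-neighborhood of this system. We take $\mu_0$ so small that all $Z_\mu$ lie in that neighborhood.

*Step 2: a network with two exact connections.* For a nearby system, let $d_i$ be the value of $\tilde a$ at which the unstable separatrix leaving box $i$ enters the other box $j$:

$$d_i=-\mathfrak u_i(2)/4-\mathfrak s_j(1,0).$$

It depends continuously on the system. For $Z_\mu$ it has the sign of $\mu_i$.

Apply lemma 5.2.1 separately to $P_1$, to $P_2$, and to $x+G_0+\varepsilon(P_1+P_2)$ cut off for large $|\varepsilon|$. This gives a continuous family of systems of the form (5.4), close to $Z_\mu$ uniformly in $\mu$. They satisfy $\|AF\|\le M$, with $M$ independent of the accuracy. We approximate on a disc of radius greater than $\max(M,3)$, so that $x\cdot G<0$ for all $\|x\|\ge2$.

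For a close enough approximation, $d_i$ still has the sign of $\mu_i$ on the sides $\mu_i=\pm\mu_0$. By the Poincaré–Miranda theorem, $d_1=d_2=0$ for some $\mu$. Fix this network and its vector $w$. Near the origin, $A\,DF\,B=DG+\mathrm{Id}$ is close to $2\,\mathrm{Id}$. Hence $A$, $B$ and $W=BA$ have rank two.

Since $d_i=0$, a trajectory that exits one box with values $(\tilde b,\varepsilon)$ enters the other at $b=1$ with

$$\tilde a=-\tilde b/4+\mathfrak s_j(1,0)-\mathfrak s_j(1,\varepsilon).$$

The function $\mathfrak s_j$ is $C^1$-small, so

$$|\tilde a+\tilde b/4|\le|\varepsilon|/8. \tag{5.8}$$

*Step 3: the latent system.* Let $\varepsilon=0$. The inner disc contains a hyperbolic source. Every other orbit enters the union of the boxes and remains there.

Suppose an orbit passes from one box into the other. If it enters with $\tilde a\le0$, it never leaves that box, by lemma 5.2.2(i) and the positive invariance of the region $a\le-1$. If it enters with $\tilde a>0$, it exits through $a=2$. Its value of $\tilde b$ is positive on entry, and remains so because the orbit cannot cross the unstable manifold. By (5.8), it enters the next box with $\tilde a<0$ and stays there. Every orbit therefore changes box at most twice.

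Within a box, $|b|$ decreases outside a thin strip around $b=0$. Also, $a'$ has the sign of $\alpha$ outside thin strips around $a=-2$ and $a=0$. An orbit that stays in the box must therefore end up in a small neighborhood of one of the two hyperbolic equilibria, and hence converges to it.

Thus every latent solution converges to some equilibrium $x^*$. In the u-model, $u'=-u+F(Bx(t))$, so $u\to F(Bx^*)$. This proves (a).

The same description shows that every solution in $\mathcal A$ converges to an equilibrium as $t\to-\infty$. For a close enough approximation, all eigenvalues at the equilibria have real part greater than $-1-3\nu\ge-\gamma$. Every variational solution is then $o(e^{\gamma|t|})$ as $t\to-\infty$. The argument of proposition 1.1(b) gives $(T_\gamma)$, which is (c).

*Step 4: the v-model.* Start in the set $U$ of one box, with $0<\tilde a\le\varepsilon\le\delta$. By lemma 5.2.2(ii), the trajectory exits with $-3\varepsilon\le\tilde b\le-\varepsilon$. By (5.8), it enters the other box with

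$$\varepsilon/8\le\tilde a\le7\varepsilon/8 .$$

The hypothesis of lemma 5.2.2(ii) is reproduced, so the trajectory changes box infinitely often. Its entry values of $\tilde a$ and $\varepsilon$ tend to zero. It therefore accumulates on both saddles, and $v=Bx+\varepsilon w$ accumulates on their distinct images under $B$.

Finally, fix one initial point $(x_0,\varepsilon_0)$ with $0<\tilde a<\varepsilon_0<\delta$, and replace $w$ by any nearby $w'\in\mathbb R^N$. The latent field does not change, so $d_1=d_2=0$ still holds. All the other conditions used in this step are open. The conclusion therefore holds for all the initial conditions $Bx_0+\varepsilon_0w'$, which fill an open subset of $\mathbb R^N$. This proves (b). ■

### 5.3. Proof of theorem 3.1

We first show that any equivalence between the models forces tracking near the interior of the attractor.

**Lemma 5.3.1:** Suppose the two models are topologically equivalent. Let $K_0$ be a compact subset of the interior of $\mathcal A$ in $\mathbb R^n$. For every $r>0$, there is a neighborhood of $BK_0$ in $\mathbb R^N$ in which every segment of a v-trajectory is $r$-tracked.

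**Proof:** By lemma 5.1.1, there is an equivalence $h$ from the v-model to the product system. Let $\pi(x,z)=x$. An equivalence preserves the set of complete orbits with compact closure, so $h(B\mathcal A)=\mathcal A\times\{0\}$. Thus $h_0(x)=\pi h(Bx)$ is an equivalence of the latent flow on $\mathcal A$ with itself.

By invariance of domain, $h_0(K_0)$ lies in the interior of $\mathcal A$. Hence

$$\varrho=h_0^{-1}\circ\pi\circ h$$

is defined and continuous on a neighborhood of $BK_0$. It satisfies $\varrho(Bx)=x$ for $x\in K_0$. It also carries each trajectory segment in that neighborhood to a latent solution, up to a continuous increasing change of time. Shrinking the neighborhood so that $\|v-B\varrho(v)\|<r$ on it finishes the proof. ■

**Proof of theorem 3.1:**

*Step 1: an attractor with oriented cones.* Plykin (1974) constructed a diffeomorphism of the plane with a compact hyperbolic attractor whose unstable bundle is one-dimensional. Square it if necessary, and take its product with a contraction of $\mathbb R^{n-3}$. This gives an orientation-preserving diffeomorphism $P_0$ of $\mathbb R^{n-1}$ with such an attractor.

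Since $P_0$ is isotopic to the identity, its suspension is a flow on $\mathbb R^{n-1}\times(\mathbb R/\mathbb Z)$ whose angular coordinate satisfies $\vartheta'=1$. Embed this space as an open subset of $\mathbb R^n$, and append the equation $\varepsilon'=-\varepsilon$. The return map to $\Sigma=\{\vartheta=0\}$ is

$$P(y,\varepsilon)=(P_0y,\ \varepsilon/e).$$

It again has a hyperbolic attractor with one unstable direction.

Choose a small compact trapping neighborhood $\mathcal V_0$ of the attractor of $P_0$, and put $\mathcal V=\mathcal V_0\times[-1,1]$. On $\mathcal V$ there is a continuous field of closed unstable cones, which $DP$ maps strictly into itself and expands in an adapted metric. Each cone consists of two opposite convex *half-cones* that meet only at zero.

By compactness, there are $r_0,c>0$ and $\ell>1$ such that the following hold for $P$ and for all $C^1$-close maps.

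(C1) Let $\zeta\in\mathcal V$, and let $\zeta'-\zeta$ lie in a half-cone at $\zeta$, with $\|\zeta'-\zeta\|\le r_0$. Then $P\zeta'-P\zeta$ lies in the half-cone at $P\zeta$ into which $DP(\zeta)$ maps the first one. It is longer by a uniform factor in the adapted metric, and at most $\ell$ times longer in the Euclidean metric.

(C2) If $p$ and $p'$ lie in opposite half-cones at the same point, then $\|p-p'\|\ge c\|p\|$.

*Step 2: attaching a block.* Let $\mathbb T$ be the forward saturation of $\mathcal V_0$ under the suspension flow, which is compact. Choose a point $z_0$ in the interior of $\mathcal V_0$ and outside the attractor. Its backward orbit contains a point $q\notin\mathbb T$.

Keep the suspension field near $\mathbb T$ and near the orbit arc from $q$ to $z_0$. Just upstream of $q$, embed a small copy of a block with $\nu=1$. Its exit face is a piece of a level set of $\vartheta$ centered at $q$, and the two fields are matched there by flow-box coordinates. The unstable separatrix of the block then passes through $z_0$.

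Parametrize the exit face so that the derivative of the passage map to $\Sigma$ sends $(e_1,0)$ into the interior of a half-cone at $z_0$. Call this half-cone positive, and the opposite one negative. For some $\kappa>0$, small exit displacements $(\tilde b,\varepsilon)$ within angle $\kappa$ of $(e_1,0)$ then arrive in the positive half-cone. Those within angle $\kappa$ of $(-e_1,0)$ arrive in the negative one. This remains true for $C^1$-close forced systems, with $z_0$ denoting the arrival point of their own separatrix.

The number $\kappa$ does not depend on $\beta$. Choose the gain $k$ so large that the conditions $\varepsilon>0$ and $\|\tilde b+k\varepsilon e_1\|\le\varepsilon$ place $(\tilde b,\varepsilon)$ within angle $\kappa$ of $(-e_1,0)$.

Let $K_0$ be a closed ball whose interior contains all these pieces. Extend the forced system smoothly, so that at $\varepsilon=0$ the field points outward on the boundary of a larger ball $K$.

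By lemma 5.2.1, some system $Z_w$ of the form (5.4) is as $C^1$-close to this one on $K\times[-2,2]$ as steps 1 and 2 and lemma 5.2.2 require. This is an open condition on $(A,B,\theta,w)$. Appending zero columns to $A$ allows any larger $N$, and a small perturbation makes $A$ and $B$ have rank $n$. The map $(A,B)\mapsto BA$ from such pairs to the matrices of rank $n$ is open. We obtain a nonempty open set of networks.

The closeness condition also survives $(K,\eta)$-enlargements for small $\eta$, if $w$ is extended by zeros. Part (c) will therefore follow once (a) and (b) are derived from this condition.

The ball $K$ is backward invariant for the latent flow, and all forward orbits are bounded. Hence $K\subset\mathcal A$, and $K_0$ lies in the interior of $\mathcal A$.

*Step 3: a trajectory that leaves on the negative side.* Let $P$ now be the return map of the forced system $Z_w$, and put $z_j=P^jz_0$. Carry the labels positive and negative along this orbit by $DP$.

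Let $(y(t),\varepsilon(t))$ start in the block with $b=e_1/2$ and $\tilde a=\varepsilon=\varepsilon_0$, where $\varepsilon_0>0$ is small. Let $\zeta_0$ be its arrival point near $z_0$, and put $\zeta_j=P^j\zeta_0$. By lemma 5.2.2(ii) and step 2, $\zeta_0-z_0$ is nonzero, lies in the negative half-cone, and tends to zero with $\varepsilon_0$.

Put $r_1=r_0/(2\ell)$. By (C1), there is a first index $m$ with $\|\zeta_m-z_m\|\ge r_1$. For all $j\le m$, the displacement $\zeta_j-z_j$ is negative and has length at most $r_0/2$.

Stop the trajectory half a turn after $\zeta_m$. The resulting segment $v=By+\varepsilon w$ of the v-model stays within $\varepsilon_0\|w\|$ of $BK_0\subset\mathcal N$.

*Step 4: this segment cannot be tracked.* Suppose it is $r$-tracked, with $r$ small and $\varepsilon_0\le r$. Since $B$ is injective, some latent solution satisfies

$$\|y(t)-x(\tau(t))\|\le Cr .$$

Here and below, $C$ is independent of $r$, $\varepsilon_0$ and $m$.

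This latent solution starts in $U$, with $|\tilde a|\le Cr$ and $\|b-e_1/2\|\le Cr$. The path $y$ keeps $a\ge-\frac12$ until it reaches $a=2$. By lemma 5.2.2(i), a solution with $\tilde a\le0$ could not follow it, so the latent solution has $\tilde a>0$. By lemma 5.2.2(iii) and step 2, its arrival point $\xi_0\in\Sigma$ has $\xi_0-z_0$ in the positive half-cone. Put $\xi_j=P^j\xi_0$.

When $y$ is on the exit face, transversality shows that $x\circ\tau$ is within flow time $Cr$ of its own exit. From then on, the lifted angle $\vartheta$ increases at speed at least $\frac12$ along both solutions. The lifted angles of $y(t)$ and $x(\tau(t))$ differ by at most $Cr$, by continuity and closeness. So when the forced trajectory is at $\zeta_j$, the latent one is within flow time $Cr$ of $\xi_j$. This gives

$$\|\xi_j-\zeta_j\|\le Cr\qquad(0\le j\le m).$$

If $Cr\le r_0/2$, then $\|\xi_j-z_j\|\le r_0$ for all $j\le m$. By (C1), all these displacements are positive. At the index $m$, (C2) yields

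$$Cr\ge\|\xi_m-\zeta_m\|\ge c\,\|\zeta_m-z_m\|\ge c\,r_1 .$$

This is false for $r$ small. We have thus found a fixed $r>0$ such that, for all small $\varepsilon_0$, the segment of step 3 is not $r$-tracked. This proves (a).

As $\varepsilon_0\to0$, these segments lie in arbitrarily small neighborhoods of $BK_0$. Lemma 5.3.1 then gives (b), and (c) follows from step 2. ■
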